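# Local Polynomial Quantile Regression With Dependent Errors: Efficiency Under an Independent Random Design

Claude

*Autonomous unpublished manuscript*

---

Under short-range dependence, a local polynomial estimator of a conditional $\tau$-quantile has the same asymptotic variance as for independent data, and a parametric guide changes only its bias. We find the efficient variance, at a given kernel and bandwidth, when the covariates are iid and independent of the conditional ranks of the responses. We assume smooth quantile curves and strongly mixing ranks with summable coefficients and regular finite-dimensional densities. The factor $\tau(1-\tau)$ is then replaced by $G$, a value of the Green function of $-d^2/du^2+J(u)$, where $J$ is the Fisher information that past and future ranks carry about the present one. Unless the ranks are independent, $G<\tau(1-\tau)$. We construct an estimator that needs no model for the dependence. It has the usual bias, and its asymptotic variance never exceeds the usual one and tends to the bound as the construction is refined. Under joint smoothness in level and covariate, the usual local minimax rate can be improved if and only if $G=0$. Finally, take additive Gaussian errors with spectral density of order $|\lambda|^{2\gamma}$, a uniform design, and a $\beta$-Hölder median, with $1/2<\gamma\le\beta$. The minimax $L_2$ rate is then $n^{-\beta\gamma/(\beta+\gamma)}$. For $\beta=2$, one-dependent errors can thus give $n^{-2/3}$ in place of $n^{-2/5}$.

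KEY WORDS: Copula; Efficiency bound; Local polynomial smoothing; Minimax rate; Strong mixing sequence; Variance reduction.

---

## 1. INTRODUCTION

The regression quantiles of Koenker and Bassett (1978) describe a conditional distribution without a model for its shape. Local polynomial versions also dispense with a model for the effect of the covariate. These methods are often applied to data recorded in time order, and their asymptotic theory then says that weak serial dependence makes no difference to first order. We ask whether this is a property of the problem or only of the estimators.

### 1.1 Dependence in Kernel Smoothing

Under a random design, the observations in a narrow window tend to be far apart in time, so they behave as if independent (Hart 1996). Honda (2000) established the corresponding limit theory for conditional quantiles. El Ghouch and Genton (2009) combined local polynomial quantile regression with a parametric guide under strong mixing. Their guide reduces the bias, while the variance keeps its iid form. In their simulations, dependence made every estimator worse.

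For the conditional mean, dependence can be exploited. The time neighbors of an observation usually lie outside the window, and their residuals predict its error. This idea is due to Wang (2003) for clustered data and to Xiao, Linton, Carroll, and Mammen (2003) for linear error processes. Su and Ullah (2006) treated nonparametric autoregressive errors. These methods subtract a prediction from an additive error and retain the usual rate.

On rates, Yang (2001) considered a random design under regularity conditions on the error covariance. He found the minimax rate to be the slower of the iid rate and the rate for a single mean. Faster rates are known for antipersistent errors under a fixed design (Beran and Feng 2002).

### 1.2 Variance Reduction in Quantile Regression

Subtracting a prediction does not work for quantiles, because it changes the target. Averaging over quantile levels reduces the variance (Kai, Li, and Zou 2010), but it requires a location-scale relation among the levels. We know of no efficiency bound for nonparametric quantile regression with dependent errors.

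We obtain one for iid covariates that are independent of the sequence of conditional ranks. The shape of the conditional distribution may vary with the covariate, and the dependence may be nonlinear and unknown. Under the smoothness and mixing conditions of Section 3, the bound can be approached arbitrarily closely and is largest for independent errors.

Sturm–Liouville operators are known to govern information in iid copula models (Bickel, Klaassen, Ritov, and Wellner 1993; Klaassen and Wellner 1997). It is also known that a parametric copula improves the estimation of a marginal distribution (Chen, Fan, and Tsyrennikov 2006; Chen, Wu, and Yi 2009). The operator in our bound is of that kind. The new elements are its role in a smoothing problem, where the entire past and future contribute, and the fact that the dependence need not be known or modeled.

Section 2 defines the estimator. Section 3 gives its limit distribution and the matching lower bound, and Section 4 draws the consequences for bandwidths and intervals. Section 5 evaluates the bound under Gaussian dependence and derives exact faster rates in an additive model. The Appendix contains the proofs.

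## 2. THE STRATIFIED LOCAL POLYNOMIAL QUANTILE ESTIMATOR

We observe real pairs $(X_t,Y_t)$, $t=1,\dots,n$. Let $F(\cdot\mid z)$ be the distribution function of $Y_t$ given $X_t=z$. Its quantile function $u\mapsto Q_u(z)$ is taken to be continuous and strictly increasing. Then
$$Y_t=Q_{U_t}(X_t),\qquad U_t=F(Y_t\mid X_t),\tag{1}$$
and the *rank* $U_t$ is uniform on $(0,1)$. We assume that the $X_t$ are iid and that the sequences $(X_t)$ and $(U_t)$ are independent. The target is $Q_\tau(x)$, for fixed $\tau$ and $x$. All polynomials have degree at most $p$, and $\rho_u(y)=y\{u-I(y<0)\}$ is the check loss.

A *scheme* $\mathcal S$ consists of a lag $k$, levels $0<u_1<\dots<u_r<1$ that include $\tau$, and a measurable map $S$ with finitely many values. It assigns time $t$ to the stratum
$$S_t=S\big((X_{t+j},Y_{t+j}):0<|j|\le k\big).$$
We use only the times $k<t\le n-k$ and discard strata of probability zero. Put $\omega_s=\Pr(S_t=s)$ and $C_s(u)=\Pr(U_t\le u\mid S_t=s)$. Because $(U_t,S_t)$ is independent of $X_t$,
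$$\Pr\{Y_t\le Q_u(z)\mid X_t=z,\ S_t=s\}=C_s(u).\tag{2}$$
So the curve $Q_u$ is a quantile curve within every stratum, at a level that does not depend on $z$. Each stratum therefore yields its own estimate of each curve.

Given a kernel $K$ and a bandwidth $h$, set $H=h\log n$ and proceed as follows.

1. *Calibrate the levels.* Let the polynomial $\hat P_i$ minimize $\sum_{|X_t-x|\le H}\rho_{u_i}(Y_t-P(X_t))$. Among the $t$ with $|X_t-x|\le H$ and $S_t=s$, let $\hat\tau_{is}$ be the proportion with $Y_t\le\hat P_i(X_t)$.

2. *Fit within strata.* Let $\hat Q_{is}$ be the value at $x$ of a polynomial minimizing
$$\sum_{t:S_t=s}\rho_{\hat\tau_{is}}(Y_t-P(X_t))\,K\{(X_t-x)/h\}.$$

3. *Combine.* Let $\hat\omega_s$ be the sample proportion of stratum $s$. Among the $t$ with $|X_t-x|\le h$ and $S_t=s$, take the proportion with $|Y_t-\hat P_i(x)|\le1/\log n$, and multiply it by $(\log n)/2$ to get $\hat d_{is}$. Define
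$$(\hat\Sigma_s)_{ii'}=\frac{\min(\hat\tau_{is},\hat\tau_{i's})-\hat\tau_{is}\hat\tau_{i's}}{\hat\omega_s\hat d_{is}\hat d_{i's}},\qquad \hat V=\Big(\sum_s\hat\Sigma_s^{-1}\Big)^{-1}.$$

The estimator $\hat Q$ is the coordinate for level $\tau$ of
$$\hat V\sum_s\hat\Sigma_s^{-1}(\hat Q_{1s},\dots,\hat Q_{rs})^T.\tag{3}$$
If a step is undefined, which has probability tending to zero, we set $\hat Q=0$.

*Remark 1.* In the coordinate of interest, the weights in (3) sum over strata to one at level $\tau$ and to zero at every other level. The other quantile curves thus contribute no first-order bias, and they need not be related to $Q_\tau$. One stratum and one level give the ordinary estimator, to first order. A simple nontrivial scheme bins the sum of the two adjacent residuals from a fixed, possibly wrong, parametric curve.

## 3. ASYMPTOTIC THEORY

Let $c_k(u,\mathbf y)$ be the joint density of $U_0$ and $(U_j)_{0<|j|\le k}$. Since $U_0$ is uniform, it is also the conditional density of the neighbors given $U_0=u$. Define
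$$J_k(u)=\int\frac{\{\partial_uc_k(u,\mathbf y)\}^2}{c_k(u,\mathbf y)}\,d\mathbf y,\qquad J(u)=\sup_kJ_k(u)\in[0,\infty].$$

*Assumptions (A).*

(A1) The $X_t$ are iid and independent of $(U_t)$. Their density $f_X$ is continuous and positive at $x$.

(A2) $(U_t)$ is stationary and strongly mixing, with $\sum_j\alpha(j)<\infty$.

(A3) The finite-dimensional densities of $(U_t)$ are positive and continuously differentiable on the open cube. Each $J_k$ is locally bounded on $(0,1)$.

(A4) For every $u$, the curve $Q_u$ has $p+1$ continuous derivatives near $x$. The conditional density $f(y\mid z)$ exists and is continuous and positive near $(z,y)=(x,Q_u(x))$.

(A5) $K$ is a bounded symmetric density supported in $[-1,1]$, and $n^{-1+c}\le h\le Cn^{-1/(2p+3)}$ for some $c,C>0$.

Write $\mathbf v=(1,v,\dots,v^p)^T$ and $\Lambda=\int\mathbf v\mathbf v^TK(v)\,dv$. The equivalent kernel $K^*(v)$ is the first coordinate of $\Lambda^{-1}\mathbf vK(v)$. Put
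$$\nu=\int K^{*2},\qquad \mu=\int v^{p+1}K^*(v)\,dv,\qquad d(u)=f(Q_u(x)\mid x),\qquad \sigma^2=\frac{\nu}{f_X(x)d(\tau)^2}.$$
The usual asymptotic variance is $\sigma^2\tau(1-\tau)/(nh)$.

To exclude superefficiency, we work uniformly over local alternatives. Let $\eta_n=(nh)^{-1/2}$. Let $\mathcal N_n(B)$ be the set of measurable $\psi(u,z)$ such that each $\psi(\cdot,z)$ is an increasing $C^1$ bijection of $(0,1)$ and
$$|\psi(u,z)-u|+|\partial_u\psi(u,z)-1|\le B\eta_n\quad\text{for all }u,z.$$
Model $\psi$ keeps the laws of $(X_t)$ and $(U_t)$ and has quantile curves $Q^\psi_u(z)=Q_{\psi(u,z)}(z)$. A local polynomial estimator is centered at
$$\bar Q^\psi=\int K^*(v)\,Q^\psi_\tau(x+hv)\,dv.$$

Let $\mathcal A$ be the set of absolutely continuous functions $a$ on $[0,1]$ with $a(0)=a(1)=0$ and $a'\in L_2$. With the convention $0\cdot\infty=0$, define
$$\mathcal I(a)=\int_0^1(a'^2+a^2J),\qquad G=\sup_{a\in\mathcal A}\{2a(\tau)-\mathcal I(a)\}.\tag{4}$$
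This is the variational form of the Green function of $-d^2/du^2+J$, with zero boundary values, at $(\tau,\tau)$.

For a scheme, put $g_s(u)=\Pr(S_t=s\mid U_t=u)$, $u_0=0$ and $u_{r+1}=1$. Reading $ag_s$ as zero at $0$ and $1$, define
$$\mathcal I_{\mathcal S}(a)=\sum_s\sum_{i=0}^r\frac{\{(ag_s)(u_{i+1})-(ag_s)(u_i)\}^2}{\Pr(S_t=s,\ u_i<U_t\le u_{i+1})},\qquad G_{\mathcal S}=\max_{a\in\mathcal A}\{2a(\tau)-\mathcal I_{\mathcal S}(a)\}.\tag{5}$$

*Theorem 1.* Under Assumptions (A), fix a scheme $\mathcal S$ and $B<\infty$. Along every sequence of models $\psi_n\in\mathcal N_n(B)$,
$$\sqrt{nh}\,(\hat Q-\bar Q^{\psi_n})\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2G_{\mathcal S}).$$
Moreover, the diagonal entry $\hat V_{\tau\tau}$ of $\hat V$ for level $\tau$ tends to $G_{\mathcal S}/d(\tau)^2$ in probability.

Let $\mathcal S_j$ be the following scheme. Its lag is $j$, and its levels are $\tau$ and the multiples of $2^{-j}$ in $(0,1)$. Cut the real line at the multiples of $2^{-j}$ in $[-j,j]$. The stratum records the interval containing each of the $4j$ neighboring coordinates.

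*Theorem 2.* Under Assumptions (A), the following hold.

(a) Every sequence of estimators $T_n$, even one that uses the laws of $(X_t)$ and $(U_t)$, satisfies
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{\psi\in\mathcal N_n(B)}\mathbb E_\psi\min\{B,\ nh(T_n-\bar Q^\psi)^2\}\ge\sigma^2G.$$

(b) For every scheme, $G\le G_{\mathcal S}\le\tau(1-\tau)$. Moreover, $G_{\mathcal S_j}\downarrow G$.

(c) $G=\tau(1-\tau)$ if and only if the $U_t$ are independent. Also, $G>0$ if and only if $J$ is integrable on a neighborhood of $\tau$.

For $T_n=\hat Q$, Theorem 1 shows that the left side in (a) equals $\sigma^2G_{\mathcal S}$. By (b), the bound is therefore sharp, and it is the same whether or not the dependence is known. By (c), the ordinary estimator is inefficient under every form of serial dependence allowed by (A).

The gain in variance combines with the gain in bias obtained by El Ghouch and Genton (2009).

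*Corollary 1.* Under Assumptions (A), let $\hat q$ be a fitted guide such that $\sup_{|z-x|\le h}|\hat q^{(p+1)}(z)-q_*|\to0$ in probability, for a constant $q_*$. Put $\Delta=Q_\tau^{(p+1)}(x)-q_*$ and
$$\hat Q^g=\hat Q+\hat q(x)-\int K^*(v)\hat q(x+hv)\,dv.$$
Then, for a fixed scheme,
$$\sqrt{nh}\,\Big\{\hat Q^g-Q_\tau(x)-\frac{\mu\Delta h^{p+1}}{(p+1)!}\Big\}\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2G_{\mathcal S}).$$

The next result concerns the point value itself.

*Corollary 2.* Under Assumptions (A), take $h=n^{-1/(2p+3)}$, so that $\eta_n$ is the usual rate. Suppose that $(u,z)\mapsto Q_u(z)$ is $C^{p+1}$ near $\{\tau\}\times I_0$, where $I_0$ is a compact interval with $x$ in its interior. Fix $L>2\sup_{I_0}|Q_\tau^{(p+1)}|$. Let $\mathcal H_n$ consist of the $\psi\in\mathcal N_n(1)$ for which $Q^\psi_\tau$ has a $(p+1)$th derivative bounded by $L$ on $I_0$. Then
$$\inf_{T_n}\sup_{\psi\in\mathcal H_n}\mathbb E_\psi\min\{1,\ \eta_n^{-2}(T_n-Q^\psi_\tau(x))^2\}\to0$$
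if and only if $G=0$.

## 4. BANDWIDTH AND CONFIDENCE INTERVALS

For $p=1$ and $\Delta\ne0$, the asymptotic mean squared error (AMSE) in Corollary 1 is minimized by
$$h^5=\frac{\sigma^2G_{\mathcal S}}{\mu^2\Delta^2\,n}.$$
Relative to the guided local linear estimator, the optimal bandwidth is multiplied by $\{G_{\mathcal S}/\tau(1-\tau)\}^{1/5}$ and the minimal AMSE by $\{G_{\mathcal S}/\tau(1-\tau)\}^{4/5}$.

Suppose instead that $nh^{2p+3}\to0$, and let $\hat f_X(x)$ be consistent. With $\Phi$ the standard normal distribution function,
$$\hat Q\pm\Phi^{-1}(1-\delta/2)\,\{\nu\hat V_{\tau\tau}/(nh\hat f_X(x))\}^{1/2}$$
has asymptotic coverage $1-\delta$. Its length relative to the usual interval at the same bandwidth tends to $\{G_{\mathcal S}/\tau(1-\tau)\}^{1/2}$.

*Remark 2.* The results have three limits.

- Assumption (A1) excludes autoregressions and serially dependent covariates, both of which El Ghouch and Genton (2009) allow.
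- The scheme is fixed as $n\to\infty$. Thus $G$ is reached in an iterated limit, and we give no data-driven rule for refining the scheme.
- Theorem 2(a) bounds the variance at a given smoothing bias. It does not give the exact minimax constant for $Q_\tau(x)$.

## 5. GAUSSIAN DEPENDENCE

### 5.1 Size of the Gain

Let $U_t=\Phi(Z_t)$, where $(Z_t)$ is a stationary Gaussian sequence with standard normal margins. Suppose that it has a spectral density $f_Z$, normalized to have average one over $[-\pi,\pi]$. Put
$$\kappa=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{f_Z(\lambda)}-1,\qquad z_\tau=\Phi^{-1}(\tau).$$

*Proposition 1.* In this setting (A3) holds. If $\kappa=\infty$, then $G=0$. Otherwise,
$$G=\frac1{2\pi}\int_0^1\frac{y^\kappa}{\sqrt{1-y^2}}\exp\Big(-\frac{z_\tau^2}{1+y}\Big)\,dy.\tag{6}$$

At the median, (6) gives $4G=\Gamma\{(\kappa+1)/2\}/\{\sqrt\pi\,\Gamma(\kappa/2+1)\}$. A first-order autoregression with coefficient $\varrho$ satisfies (A2) and has $\kappa=2\varrho^2/(1-\varrho^2)$. Table 1 evaluates the formula.

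Table 1. Asymptotic ratios of the efficient to the usual local linear median estimator, for Gaussian AR(1) dependence

| $\varrho$ | Variance, same bandwidth | Minimal AMSE |
|---|---|---|
| 0.5 | 0.71 | 0.76 |
| 0.8 | 0.39 | 0.48 |
| 0.9 | 0.27 | 0.35 |

### 5.2 Faster Rates

The first difference of Gaussian white noise is one-dependent and has $\kappa=\infty$. So $G=0$ can occur under very short-range dependence. In the additive model we can determine the resulting rate.

Let $Y_t=m(X_t)+\epsilon_t$, where the $X_t$ are iid uniform on $[0,1]$ and independent of $(\epsilon_t)$. Let $\mathcal C(\beta,L)$ be the class of functions bounded by $L$ whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

*Theorem 3.* Let $(\epsilon_t)$ be centered, stationary and Gaussian, so that $m$ is the conditional median. Suppose that its spectral density lies between two positive multiples of $|\lambda|^{2\gamma}$ on $[-\pi,\pi]$, where $1/2<\gamma\le\beta$. Then
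$$\inf_{\hat m}\sup_{m\in\mathcal C(\beta,L)}\mathbb E\int_0^1(\hat m-m)^2\asymp n^{-2\beta\gamma/(\beta+\gamma)}.$$

The first difference of white noise has $\gamma=1$. For $\beta=2$, the root mean squared error is then of order $n^{-2/3}$, compared with $n^{-2/5}$ for local linear smoothing. The estimator in the proof uses $\beta$ and $\gamma$, but not Gaussianity. We do not determine the rate for $\gamma>\beta$, nor the exact rate in the general model (1) when $G=0$.

## APPENDIX

Constants $C$ may change from line to line. By the Cauchy–Schwarz inequality, $\int|\partial_uc_k|\,d\mathbf y\le J_k(u)^{1/2}$ for almost every $u$. Fubini's theorem therefore applies on compact $u$-intervals and gives two facts.

(F1) The score $\partial_u\log c_k$ has conditional mean zero given $U_0$. The score of any subwindow containing time $0$ is its conditional expectation given that subwindow. Hence, almost everywhere, $J_k$ increases in $k$ and the information in any finite window is at most $J$.

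(F2) In every model $\psi$, the function $g_s$ is positive and $|g_s(u)-g_s(u')|\le|\int_u^{u'}J_k^{1/2}|$.

### A.1 Proof of Theorem 1

In this subsection $Q$, $F$, $f$, $g_s$, $\omega_s$ and $C_s$ refer to model $\psi_n$, while $d(u)$ refers to the base model.

Given $U_0=u$ and the covariates, the density of $(\psi_n(U_j,X_j))_{0<|j|\le k}$ converges pointwise to $c_k(u,\cdot)$. By Scheffé's lemma, $g_s(u)$, $\omega_s$ and $C_s(u)$ converge to their base values.

Fix a level $u$ of the scheme, and let $P_0$ be the Taylor polynomial at $x$ of the base curve. By (A4),
$$|Q_u(z)-P_0(z)|\le C(|z-x|^{p+1}+\eta_n)\quad\text{near }x.\tag{A.1}$$
Also, $f(y\mid z)\to d(u)$ as $n\to\infty$ and $(z,y)\to(x,P_0(x))$.

*Lemma 1.* Let $\xi_t$ be a function of $(X_{t+j},U_{t+j})_{|j|\le k}$, the same for all $t$, with $|\xi_t|\le C\,I(|X_t-x|\le b)$ and $b\to0$. Then $\operatorname{Var}\sum_t\xi_t\le Cn(\mathbb E\xi_t^2+b^2)$.

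*Proof.* For lags up to $2k$, use the Cauchy–Schwarz inequality. At a lag $j>2k$, the two terms are independent given $(U_t)$, and their conditional means are bounded by $Cb$. Their covariance is therefore at most $Cb^2\alpha(j-2k)$ in absolute value. Sum over $j$. ∎

*Lemma 2.* Let $b,e\to0$ satisfy $e\ge(nb)^{-1/2}$ and $b^{p+1}+\eta_n\le Ce$. Let $\hat\tau=C_s(u)+o_p(e)$, and put $v_t=(X_t-x)/b$. If $\hat P$ minimizes $\sum_{S_t=s}\rho_{\hat\tau}(Y_t-P(X_t))K(v_t)$, then $\sup_{|z-x|\le b}|\hat P(z)-P_0(z)|=O_p(e)$ and
$$\hat P(x)=\int K^*(v)Q_u(x+bv)\,dv+\frac1{nbA}\sum_{S_t=s}K^*(v_t)\{C_s(u)-I(U_t\le u)\}+o_p(e),$$
where $A=f_X(x)\,d(u)\lim g_s(u)$.

*Proof.* Write $P(x+bv)=P_0(x+bv)+e\,\mathbf c^T\mathbf v$ and $\Delta_n(v)=(Q_u-P_0)(x+bv)/e$. By (A.1), $\Delta_n$ is bounded on $[-1,1]$.

Put $y_t=Y_t-Q_u(X_t)$ and $D_t=e\{\mathbf c^T\mathbf v_t-\Delta_n(v_t)\}$. The identity of Knight (1998) gives
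$$\rho_{\hat\tau}(y_t-D_t)-\rho_{\hat\tau}(y_t)=-D_t\{\hat\tau-I(U_t\le u)\}+R_t,$$
$$R_t=\int_0^{D_t}\{I(y_t\le y)-I(y_t\le0)\}\,dy.$$
Multiply by $K(v_t)/(nbe^2)$ and sum over the stratum.

Up to a term free of $\mathbf c$, the first part is $-\mathbf c^T\mathbf W_n+o_p(1)$, where
$$\mathbf W_n=\frac1{nbe}\sum_{S_t=s}K(v_t)\mathbf v_t\{C_s(u)-I(U_t\le u)\}.$$
This vector is centered by (2), and it is $O_p(1)$ by Lemma 1.

By (2), the second part has mean $\frac A2\int K(\mathbf c^T\mathbf v-\Delta_n)^2+o(1)$. Since $0\le R_t\le Ce\,I(|y_t|\le Ce)$, Lemma 1 bounds its variance by $C(e+b)/(nbe^2)\to0$.

We now use the convexity lemma (Hjort and Pollard 1993). Suppose that a random convex function equals $\frac12\mathbf c^TM\mathbf c-\mathbf c^T\mathbf w_n+o_p(1)$ at each $\mathbf c$, up to a term free of $\mathbf c$, with $M$ positive definite and $\mathbf w_n=O_p(1)$. Then its minimizer is $M^{-1}\mathbf w_n+o_p(1)$. Here this gives
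$$\hat{\mathbf c}=\Lambda^{-1}\Big(\int K\mathbf v\Delta_n+\mathbf W_n/A\Big)+o_p(1).$$
Both claims follow, because $K^*$ reproduces polynomials. ∎

*Lemma 3.* $\hat\tau_{is}=C_s(u_i)+o_p(\eta_n)$.

*Proof.* Write $u=u_i$ and $\delta_n=\eta_n(\log n)^{p+1}$. Apply Lemma 2 with one stratum, the uniform kernel, $b=H$ and $e=\delta_n$. It shows that $\hat P_i-P_0=O_p(\delta_n)$ on the window $|z-x|\le H$.

Let $E_t=\{|X_t-x|\le H\}$ and $n_H=(n-2k)\Pr(E_t)$. For a polynomial $P$, put
$$D_s(P)=n_H^{-1}\sum_tI(E_t,\ S_t=s)\{I(Y_t\le P(X_t))-I(U_t\le u)\},$$
$$M(P)=\mathbb E\{F(P(X_t)\mid X_t)-u\mid E_t\}.$$
Consider the polynomials within $C\delta_n$ of $P_0$ on the window. For each of them, (2) and (F2) give
$$\mathbb ED_s(P)=g_s(u)M(P)+O(\delta_n^2),$$
and Lemma 1 gives $\operatorname{Var}D_s(P)\le C(\delta_n+H)/(nH)$.

There is a set of at most $(\log n)^C$ polynomials such that each of these $P$ lies, on the window, between two members that differ by at most $\eta_n/\log n$. By (A5), $\delta_n+H$ is bounded by a negative power of $n$. Chebyshev's inequality, a union bound, and the monotonicity of $D_s$ in $P$ therefore yield
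$$D_s(\hat P_i)=g_s(u)M(\hat P_i)+o_p(\eta_n).$$

Let $N_s=\sum_tI(E_t,\ S_t=s)$. By Lemma 1, $N_s/n_H=\omega_s+o_p(1)$ and
$$n_H^{-1}\sum_tI(E_t,\ S_t=s)\{I(U_t\le u)-C_s(u)\}=O_p\{(nH)^{-1/2}\}=o_p(\eta_n).$$
Consequently,
$$\hat\tau_{is}-C_s(u)=(n_H/N_s)\{g_s(u)M(\hat P_i)+o_p(\eta_n)\}.\tag{A.2}$$

Formula (A.2) also holds for the pooled sample, where $g_s=1$ and $C_s(u)=u$. Almost surely, at most $p+1$ observations lie on $\hat P_i$. The optimality condition for the intercept then shows that the pooled proportion is $u+O_p\{(nH)^{-1}\}$. Hence $M(\hat P_i)=o_p(\eta_n)$, and (A.2) proves the lemma. ∎

Lemma 3 lets us apply Lemma 2 to every $\hat Q_{is}$, with $b=h$ and $e=\eta_n$. A linear combination of the resulting stochastic terms, multiplied by $\sqrt{nh}$, has the form $(nh)^{-1/2}\sum_tK^*(v_t)\xi_t$. Here $\xi_t$ is a bounded, centered function of $(U_t,S_t)$.

Condition on the sequence $U=(U_t)$. The conditional mean of the sum is
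$$\mathbb EK^*(v_t)\sum_t\mathbb E(\xi_t\mid U)=O_p(h\sqrt n)=o_p(\sqrt{nh}),$$
by (A2). The summands are conditionally $2k$-dependent, and their covariances at nonzero lags are $O(h^2)$. The conditional variance is therefore
$$\mathbb EK^{*2}(v_t)\sum_t\mathbb E(\xi_t^2\mid U)+O(nh^2)=nh\{\nu f_X(x)\mathbb E\xi_t^2+o_p(1)\}.$$
An $m$-dependent array with fixed $m$ is asymptotically normal under Lindeberg's condition, provided the sum of its variances is of the order of the variance of its sum (Orey 1958). Both conditions hold here, since the summands are bounded and $nh\to\infty$.

It follows that the vectors
$$\sqrt{nh}\,\Big(\hat Q_{is}-\int K^*(v)Q_{u_i}(x+hv)\,dv\Big)_{i\le r}$$
converge jointly to independent centered normal vectors, one for each stratum, with covariances $\nu\Sigma_s/f_X(x)$. In terms of the base model,
$$(\Sigma_s)_{ii'}=\frac{\min\{C_s(u_i),C_s(u_{i'})\}-C_s(u_i)C_s(u_{i'})}{\omega_sd_{is}d_{i's}},\qquad d_{is}=\frac{d(u_i)g_s(u_i)}{\omega_s}.$$

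Next, $\hat P_i(x)-P_0(x)=o_p(1/\log n)$. With probability tending to one, the interval defining $\hat d_{is}$ thus lies between the intervals centered at $P_0(x)$ with half-widths $(1\pm\varepsilon)/\log n$, for any fixed $\varepsilon>0$. Lemma 1, applied to these two intervals, gives $\hat d_{is}\to d_{is}$. Hence $\hat\Sigma_s\to\Sigma_s$ and $\hat V\to V=(\sum_s\Sigma_s^{-1})^{-1}$ in probability.

The centering above is the same in all strata. By Slutsky's lemma, the limit variance of $\hat Q$ is $\nu V_{\tau\tau}/f_X(x)$.

Finally, the inverse covariance of a Brownian bridge at times $t_i$ has quadratic form $\sum_i(y_{i+1}-y_i)^2/(t_{i+1}-t_i)$, with zero end values. So $\mathbf c^TV^{-1}\mathbf c=\mathcal I_{\mathcal S}(a)$ whenever $a(u_i)=d(u_i)c_i$ for all $i$. Therefore
$$V_{\tau\tau}=\max_{\mathbf c}\,(2c_\tau-\mathbf c^TV^{-1}\mathbf c)=G_{\mathcal S}/d(\tau)^2.\qquad∎$$

### A.2 Proof of Theorem 2

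The supremum in (4) is unchanged if we restrict it to $C_c^\infty(0,1)$. Indeed, let $\mathcal I(a)<\infty$. Replace $a$ by $(|a|-\varepsilon)_+$, which does not increase $\mathcal I$, and then mollify. The mollified functions converge uniformly and in $H^1$. They are supported in $\{|a|>\varepsilon/2\}$, where $J$ is integrable. By homogeneity, $G=\sup a(\tau)^2/\mathcal I(a)$ over nonzero $a\in C_c^\infty(0,1)$ with $\mathcal I(a)<\infty$, the supremum being zero if there are none.

*Proof of (a).* We may assume that $G>0$. Take such an $a$ with $a(\tau)=1$. Let $\Psi_y$ be its flow, defined by $\partial_y\Psi_y(u)=a(\Psi_y(u))$ and $\Psi_0(u)=u$. For a bounded $w$ supported in $[-1,1]$, put
$$w_n(z)=\eta_n\big[w\{(z-x)/h\}-\mathbb Ew\{(X_1-x)/h\}\big].$$
Consider the models $\psi_\theta(u,z)=\Psi_{\theta w_n(z)}(u)$ for $|\theta|\le M$. They belong to $\mathcal N_n(B)$ when $B$ is large.

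Observing the data is equivalent to observing $X_t$ and $U_t'=\Psi_{\theta w_n(X_t)}(U_t)$. Let $c$ be the density of $(U_1,\dots,U_n)$. Given the covariates, the $U_t'$ have density
$$c\big((\Psi_{-\theta w_n(X_t)}(u_t'))_t\big)\prod_t\Psi'_{-\theta w_n(X_t)}(u_t').$$
Since $\partial_y\log\Psi_y'(u)=a'(\Psi_y(u))$, the score for $\theta$ is
$$-\sum_tw_n(X_t)\zeta_t,\qquad \zeta_t=a'(U_t)+a(U_t)\,\partial_t\log c(U_1,\dots,U_n).$$
By (F1), $\mathbb E\zeta_t^2\le\mathcal I(a)$. The $w_n(X_t)$ are iid, centered, and independent of the $\zeta_t$, so all cross terms vanish. At every $\theta$, the Fisher information is thus at most
$$n\,\mathbb Ew_n(X_1)^2\,\mathcal I(a)\longrightarrow f_X(x)\,\mathcal I(a)\int w^2.$$

Give $\theta$ the prior $M^{-1}\cos^2(\pi\theta/2M)$, whose information is $\pi^2/M^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for a $C^1$ target $\vartheta(\theta)$ below by $(\mathbb E\vartheta')^2$ divided by the sum of the two informations. Hence, if $\vartheta_n'\to\vartheta_0'$ uniformly, for a constant $\vartheta_0'$, then any bounded statistics $T_n'$ satisfy
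$$\liminf_n\sup_{|\theta|\le M}\mathbb E_\theta\{T_n'-\vartheta_n(\theta)\}^2\ge\frac{\vartheta_0'^2}{f_X(x)\mathcal I(a)\int w^2+\pi^2/M^2}.\tag{A.3}$$

Take $w=K^*$ and $\vartheta_n(\theta)=\bar Q^{\psi_\theta}/\eta_n$. By (A4), $\vartheta_0'=\nu/d(\tau)$. Let $T_n'$ be the projection of $T_n/\eta_n$ onto the range of $\vartheta_n$, an interval of length at most $CM$. For large $B$, its squared error is at most the truncated loss in (a). The left side in (a) is therefore at least the right side of (A.3). Letting $M\to\infty$ gives $\sigma^2/\mathcal I(a)$. Now optimize over $a$.

*Proof of (b).* When cells in (5) are merged, the expressions in braces add, and so do the denominators. By the Cauchy–Schwarz inequality, refining a scheme increases $\mathcal I_{\mathcal S}$. The coarsest scheme has $\mathcal I_{\mathcal S}(a)=a(\tau)^2/\{\tau(1-\tau)\}$. Thus $G_{\mathcal S}\le\tau(1-\tau)$, and $G_{\mathcal S_j}$ decreases to a limit $G_\infty$.

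For a scheme of lag $k$, put $\zeta=a'(U_0)+a(U_0)\,\partial_u\log c_k$. Then $\zeta c_k=\partial_u(ac_k)$, so
$$\mathbb E\{\zeta\,I(S_0=s,\ u_i<U_0\le u_{i+1})\}=(ag_s)(u_{i+1})-(ag_s)(u_i).\tag{A.4}$$
This holds for $a\in\mathcal A$ and $1\le i<r$, and for every $i$ when $a\in C_c^\infty(0,1)$. In the latter case, $\mathcal I_{\mathcal S}(a)$ is the second moment of a conditional expectation of $\zeta$. It is therefore at most $\mathbb E\zeta^2\le\mathcal I(a)$, which proves $G_{\mathcal S}\ge G$.

For the converse, let $a_j$ be the maximizer for $\mathcal S_j$, interpolated linearly between the levels. Then
$$a_j(\tau)=\mathcal I_{\mathcal S_j}(a_j)=G_{\mathcal S_j}.$$
Merging all strata shows that $\int a_j'^2\le1/4$. A subsequence therefore converges uniformly to some $a\in\mathcal A$, with $a(\tau)=G_\infty$.

For $j\ge k$, let $\mathcal S_{j,k}$ be $\mathcal S_j$ with the lags beyond $k$ removed. Along the subsequence,
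$$\mathcal I_{\mathcal S_{j,k}}(a)=\lim_l\mathcal I_{\mathcal S_{j,k}}(a_l)\le\lim_l\mathcal I_{\mathcal S_l}(a_l)=G_\infty.$$
Retain only the cells with $U_0$ in a fixed dyadic interval $(u',u'']$, where $0<u'<u''<1$. As $j\to\infty$, the partitions generate a $\sigma$-field for which $\zeta$ is measurable, because $U_i=F(Y_i\mid X_i)$. By (A.4), (F1), and martingale convergence,
$$\int_{u'}^{u''}(a'^2+a^2J_k)\le G_\infty.$$
Monotone convergence gives $\mathcal I(a)\le G_\infty$. Hence $G\ge2a(\tau)-\mathcal I(a)\ge G_\infty$, and $a$ attains the supremum in (4).

*Proof of (c).* The functional $2a(\tau)-\int a'^2$ has maximum $\tau(1-\tau)$. Its only maximizer is $a_0(u)=\min(u,\tau)-u\tau$, which is positive on $(0,1)$. Since (4) is attained, $G=\tau(1-\tau)$ if and only if $J=0$ almost everywhere. This means that $U_0$ is independent of all the other ranks. By stationarity, it is equivalent to the independence of the $U_t$.

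Finally, $G>0$ if and only if some $a\in\mathcal A$ has $a(\tau)\ne0$ and $\int a^2J<\infty$. As $a$ is continuous, this is equivalent to the integrability of $J$ near $\tau$. ∎

### A.3 Proofs of the Corollaries

Corollary 1 follows from Theorem 1 by Taylor expansion of $Q_\tau-\hat q$. We use that $K^*$ reproduces polynomials and that $h^{p+1}=O(\eta_n)$.

For Corollary 2, first let $G=0$. Use the scheme $\mathcal S_j$ with bandwidth $ch$, where $0<c<1$. Uniformly on $\mathcal H_n$, the smoothing bias is at most $CLc^{p+1}\eta_n$. By Theorem 1, the upper limit of the risk is at most $C(L^2c^{2p+2}+G_{\mathcal S_j}/c)$. This is arbitrarily small if we choose first $c$ and then $j$.

Now let $G>0$. Use the models of the proof of Theorem 2(a), with $w\in C_c^\infty(-1,1)$ and $w(0)=1$. Then $w_n^{(i)}=O(h^{p+1-i})$ for $0\le i\le p+1$. By the chain rule, the $(p+1)$th derivative of $Q_\tau^{\psi_\theta}$ is bounded on $I_0$ by $L/2+CM+o(1)$. For small $M$, these models therefore lie in $\mathcal H_n$.

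The target $\vartheta_n(\theta)=Q_\tau^{\psi_\theta}(x)/\eta_n$ has $\vartheta_0'=1/d(\tau)$, and its range has length at most one when $M$ is small. Projection onto this range and (A.3) give a positive lower bound. ∎

### A.4 Proof of Proposition 1

Let $\phi$ be the standard normal density. The covariance matrices of $(Z_t)$ are nonsingular. Given $Z_0=z$, the neighbors are Gaussian, with mean linear in $z$ and fixed covariance. Hence
$$J_k(\Phi(z))=\frac{\kappa_k}{\phi(z)^2},\qquad 1+\kappa_k=\frac1{\operatorname{Var}(Z_0\mid Z_j,\ 0<|j|\le k)}.$$
This proves (A3). Kolmogorov's interpolation formula gives $\kappa_k\uparrow\kappa$. If $\kappa=\infty$, then $J\equiv\infty$ and $G=0$.

Otherwise, write $a(\Phi(z))=\phi(z)b(z)$ with $b\in C_c^\infty(\mathbb R)$. Gaussian integration by parts gives
$$\mathcal I(a)=\mathbb E\{b'(Z_0)^2+(1+\kappa)b(Z_0)^2\}=\sum_{j\ge0}(j+1+\kappa)b_j^2.$$
Here the $b_j$ are the coefficients of $b$ in the orthonormal Hermite basis $(\mathsf h_j)$. Such $b$ are dense in this norm, and evaluation at a point is continuous. Therefore
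$$G=\phi(z_\tau)^2\sum_j\frac{\mathsf h_j(z_\tau)^2}{j+1+\kappa}=\int_0^1y^\kappa\,\phi(z_\tau)^2\sum_j\mathsf h_j(z_\tau)^2y^j\,dy.$$
Mehler's formula turns this into (6). ∎

### A.5 Proof of Theorem 3

Let $D$ be an even integer of order $n^{\gamma/(\beta+\gamma)}$, and let $\|\cdot\|$ be the $L_2[0,1]$ norm.

*Upper bound.* Let $\mathcal V$ be the space of piecewise polynomials of degree $\lceil\beta\rceil-1$ on $D$ equal intervals. Then $\|g\|_\infty^2\le CD\|g\|^2$ for $g\in\mathcal V$. The projection $m_D$ of $m$ onto $\mathcal V$ satisfies $\|m-m_D\|\le CD^{-\beta}$ and $\int(m-m_D)=0$.

Form $N=C_0D$ consecutive time blocks of length $\ell=\lfloor n/N\rfloor$, with the integer $C_0$ chosen below. Because $\gamma\le\beta$, we have $D/\ell\le CC_0$.

Take a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$. Let $v_j$ be proportional to $\chi(j/\ell)$, with $\sum_{j\le\ell}v_j^2=1$. Then $\sum v_j\ge1$ and $\max v_j^2\le C/\ell$. Repeated summation by parts gives
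$$\Big|\sum_jv_je^{ij\lambda}\Big|\le C_q\sqrt\ell\,(1+\ell|\lambda|)^{-q},\qquad |\lambda|\le\pi,$$
for every $q$. Hence $\operatorname{Var}\sum_jv_j\epsilon_j\le C\ell^{-2\gamma}$.

For block $b$, put
$$\tilde Y_b=\sum_jv_jY_{(b-1)\ell+j},\qquad A_bg=\sum_jv_jg(X_{(b-1)\ell+j}).$$
Let $\tilde m$ minimize $\sum_b(\tilde Y_b-A_bg)^2$ over $g\in\mathcal V$, and let $\hat m$ be $\tilde m$ truncated at $\pm L$.

We bound the design from below by the small-ball method of Koltchinskii and Mendelson (2015). For $g\in\mathcal V$,
$$\mathbb E(A_bg)^2=\operatorname{Var}g(X_1)+\Big(\sum v_j\Big)^2\Big(\int g\Big)^2\ge\|g\|^2.$$
The fourth central moment of $A_bg$ is at most $(3+CD/\ell)\{\operatorname{Var}g(X_1)\}^2$.

The bound on $D/\ell$ involves $C_0$, so we fix constants in the following order. Choose $D$ as $c_1n^{\gamma/(\beta+\gamma)}$, up to rounding, with $c_1^2C_0\le1/4$. Then $D\le\ell$ for large $n$, and the fourth-moment bound is free of $C_0$. The Paley–Zygmund inequality gives $\Pr(|A_bg|\ge\|g\|/2)\ge c_0$, where $c_0>0$ depends only on $\beta$ and $\chi$.

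The $A_b$ are iid linear functionals on $\mathcal V$. The events $\{|A_bg|\ge1/2\}$ are unions of two half-spaces, so they form a class of VC dimension $O(D)$. Choose $C_0$ large. By the VC inequality, with probability at least $1-e^{-cN}$,
$$N^{-1}\sum_b(A_bg)^2\ge c_0\|g\|^2/8\quad\text{for all }g\in\mathcal V.$$

Least squares is a projection, so
$$\sum_b\{A_b(\tilde m-m_D)\}^2\le\sum_b(\tilde Y_b-A_bm_D)^2.$$
The right side has mean at most $N(\|m-m_D\|^2+C\ell^{-2\gamma})$. Therefore
$$\mathbb E\|\hat m-m\|^2\le C(D^{-2\beta}+\ell^{-2\gamma}+e^{-cN})\le Cn^{-2\beta\gamma/(\beta+\gamma)}.$$

*Lower bound.* Let $\Sigma$ be the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $T_w$ be the Toeplitz matrix of the indicator of $[-w,w]$. It is positive semidefinite with trace $nw/\pi$, and $\Sigma\succeq cw^{2\gamma}(I-T_w)$. For $w=i/n$, fewer than $i$ eigenvalues of $T_w$ exceed $1/2$. The Courant–Fischer theorem gives
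$$\lambda_i\ge c(i/n)^{2\gamma}.\tag{A.5}$$

Take $\chi_0\in C_c^\infty(0,1)$ with $\int\chi_0=0$ and $\|\chi_0\|=1$. Put $\chi_j(z)=\sqrt D\,\chi_0(Dz-j+1)$ and $m_\theta=\sum_{j=1}^D\theta_j\chi_j$. Then $m_\theta\in\mathcal C(\beta,L)$ if every $|\theta_j|\le M=cD^{-\beta-1/2}$. Give the $\theta_j$ independent cosine-squared priors on $[-M,M]$.

The design matrix $\mathbf X=(\chi_j(X_t))$ has independent centered rows, so $\mathbb E\mathbf X\mathbf X^T=DI$. Let $\Pi$ project onto the first $D/2$ eigenvectors of $\Sigma$, and let $R$ project onto the kernel of $\Pi\mathbf X$. Then $R$ depends only on the covariates, and $\operatorname{tr}R\ge D/2$. By (A.5) and $\gamma>1/2$,
$$\mathbb E\operatorname{tr}(R\mathbf X^T\Sigma^{-1}\mathbf XR)\le\mathbb E\operatorname{tr}\{\mathbf X^T(I-\Pi)\Sigma^{-1}\mathbf X\}=D\sum_{i>D/2}\lambda_i^{-1}\le CD^2(n/D)^{2\gamma}.$$

Let $\boldsymbol\zeta$ be the gradient in $\theta$ of the logarithm of the prior times the likelihood. For any bounded estimator $\hat\theta$, integration by parts gives
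$$\mathbb E(\hat\theta-\theta)^TR\boldsymbol\zeta=\mathbb E\operatorname{tr}R\ge D/2.$$
Also, $\mathbb E|R\boldsymbol\zeta|^2\le CD^2(n/D)^{2\gamma}+\pi^2D/M^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{c}{(n/D)^{2\gamma}+D^{2\beta}}\ge cn^{-2\beta\gamma/(\beta+\gamma)}.$$
Given $\hat m$, take $\hat\theta_j=\int\hat m\chi_j$, truncated at $\pm M$. Then $\|\hat m-m_\theta\|\ge|\hat\theta-\theta|$, which completes the proof. ∎
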